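# How Much Better Can a Shifted Domain Be? Exact Limits of Adversarial Robustness via Unlabeled Out-of-Domain Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data from a shifted domain are usually treated as a substitute for data from the target domain. We determine how far they can surpass the data they replace. In the standard Gaussian model, $\ell_\infty$-robust classification requires $\Omega(\sqrt d/\log d)$ labeled target samples. We show that constantly many labels and constantly many unlabeled shifted samples can suffice. The shift only rotates the class means by an arbitrarily small fixed angle, leaving their length and the noise unchanged. We then prove a lower bound over all shifts of a given angle and all classifiers, and attain it with the exact constant. This gives the limiting robust error of the best shift in closed form, both in the minimax sense and under a Gaussian prior. The gain can be polynomial in $d$ for every $\ell_p$ attack with $p>2$. For $p\le 2$, under the Gaussian prior, it is at most a factor $\pi/2$, and there is no gain for $\ell_2$ attacks or standard accuracy.

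## 1 Introduction

Robust generalization can be far more expensive than standard generalization. In a mixture of two $d$-dimensional Gaussians, a constant number of samples gives high standard accuracy, while $\ell_\infty$ robustness needs $\Omega(\sqrt d/\log d)$ samples (Schmidt et al., 2018). The extra samples may be unlabeled (Carmon et al., 2019; Uesato et al., 2019). Deng et al. (2021) showed that $O(\sqrt d\log d)$ unlabeled samples from a nearby domain also suffice.

Deng et al. further observed that a shifted domain might be *preferable* to the original one. Their Theorem 4 supports this with a non-strict asymptotic comparison, for one algorithm and the pair of means $\mu=2\varepsilon 1_d$, $\tilde\mu=\varepsilon 1_d$. That pair cannot lower the sample complexity of an optimal learner, since halving a target sample and adding noise produces a shifted sample. Two questions therefore remain. Can a nearby domain, with no advantage in signal-to-noise ratio, break the $\sqrt d/\log d$ barrier? If so, by how much?

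**Our contributions.** We answer both questions. Suppose the class means are rotated by an angle of at most $\alpha$.

- For every target mean, there is such a shift for which $O(1)$ labels and $O(1/\alpha^2)$ unlabeled samples give 1% robust error. The shift raises the contrast of one patch of coordinates. The algorithm is efficient and applies to centered Gaussian generative models (Theorem 1).
- We find the exact limit of the minimax robust error, optimized over all shifts and all algorithms (Theorem 2). In particular, the rate $1/\alpha^2$ is optimal, and the barrier can be broken precisely when $\alpha\gg d^{-1/4}\sqrt{\log d}$.
- Under the Gaussian prior, we find the exact limit for every $\ell_p$ attack with $p>2$. An optimal shift exaggerates the most salient features (Theorem 3). For $p\le2$, no shift saves more than a factor $\pi/2$ (Theorem 4).

**Related works.** For same-domain data, Bhagoji et al. (2019) give the exact Bayes robust risk under a Gaussian prior, and Dan et al. (2020) give minimax excess risk bounds. The out-of-domain guarantees of Sehwag et al. (2022) and Saberi et al. (2024) charge the shift as an error term. Chakraborty and Nandy (2026) also measure relatedness by an angle, but study clustering under the least favorable source. None of these results bounds the benefit of the most favorable shift.

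González and Abu-Mostafa (2015) and Medvedev et al. (2025) study beneficial shifts for non-robust losses, and the latter optimize mixture proportions. Ilyas et al. (2019) and Ma and Ying (2020) show that modified data or a teacher can steer a learner toward robust features. Optimizing over the source is in the spirit of machine teaching (Goldman and Kearns, 1995). The idea of shifting toward a thresholded mean appears in the proof of Theorem 4 of Deng et al. (2021).

Our proofs borrow random coding and a change of measure from work on communication at minimum energy (Verdú, 1990; Polyanskiy et al., 2011). They also use the Lipschitz property behind randomized smoothing (Cohen et al., 2019; Salman et al., 2019) and the coordinate-by-coordinate couplings of Marton (1996) and Talagrand (1996). The main new step is Lemma 2, which converts the robustness of an arbitrary classifier into a constraint on sequential conditional means without losing a constant factor.

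## 2 Set-up

Let $y$ be uniform on $\{\pm1\}$. The original and shifted domains generate
$$x=y(\mu+\xi),\qquad \tilde x=y(\tilde\mu+\xi),\qquad \mu,\tilde\mu\in\mathbb R^d,$$
with the same noise law. The learner receives $n$ labeled samples from the first domain and $\tilde n$ unlabeled samples from the second, all independent. We write $N=n+\tilde n$.

**Definition 1 (Robust error).** For a classifier $f:\mathbb R^d\to\{\pm1\}$,
$$\beta^{\varepsilon,p}_\mu(f)=\mathbb P\big(\exists\, b:\ \|b\|_p\le\varepsilon,\ f(x+b)\ne y\big).$$
The error is always measured on the original domain.

**Noise models.** In the *Gaussian model*, $\xi\sim\mathcal N(0,\sigma^2I_d)$ independently of $y$. In the *sub-gaussian model*, we assume only that $\mathbb Ee^{\langle w,\xi\rangle}\le e^{\sigma^2\|w\|^2/2}$ for all $w$.

**Remark 1.** Identify an input with its feature vector, as Deng et al. (2021) do. By Gaussian concentration, their Gaussian generative model with opposite class means is a sub-gaussian model. Here $\sigma$ is the latent standard deviation times the Lipschitz constant of the map from seeds to features, and $\varepsilon$ is the attack radius in feature space.

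**Definition 2 ($\alpha$-shift).** An $\alpha$-shift is a measurable map $T:\mu\mapsto\tilde\mu$ with $\|\tilde\mu\|=\|\mu\|$ and $\angle(\mu,\tilde\mu)\le\alpha$.

The discrepancy used by Deng et al. (2021) then satisfies $d_\nu=\|\tilde\mu-\mu\|/(2\|\tilde\mu\|)\le\sin(\alpha/2)$. Our lower bounds allow the learner to know $T$ and even the hidden labels.

**Notations and terminology.** We write $\|\cdot\|$ and $\operatorname{dist}$ for the Euclidean norm and distance, $\mathbb B_p$ for the unit $\ell_p$ ball, and $p'$ for the dual exponent. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. Let $f_w(x)=\operatorname{sgn}\langle w,x\rangle$. The *margin* of a unit vector $w$ is $\langle w,\mu\rangle-\varepsilon\|w\|_{p'}$. In the Gaussian model, $\beta_\mu^{\varepsilon,p}(f_w)=\bar\Phi(\text{margin}/\sigma)$. Finally, $\Sigma_k$ is the set of vectors with $k$ entries equal to $\pm k^{-1/2}$ and all other entries zero.

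## 3 Theoretical Results

**Assumptions.** We take $\sigma=\sigma_0d^{1/4}$ with $\sigma_0$ fixed, and $0\le\alpha\le\pi/3$, which covers $d_\nu\le1/2$. The model is Gaussian except in Theorem 1. Limits are as $d\to\infty$, and $n,\tilde n,\alpha$ may depend on $d$. The key parameter is
$$\tau=\frac{\sqrt{\tilde n d}\,\sin\alpha}{\sigma^2}=\frac{\sqrt{\tilde n}\,\sin\alpha}{\sigma_0^2}.$$

### 3.1 Learning in the original domain

Our benchmark is the lower bound of Schmidt et al. (2018). If $\mu\sim\mathcal N(0,I_d)$, every algorithm that uses
$$N\le c\,\varepsilon^2\sigma^2/\log d \tag{1}$$
labeled samples from the original domain has expected $\ell_\infty$ robust error at least $(1-1/d)/2$. Here $c>0$ is universal.

### 3.2 Improving learning via a favorable shift

All our constructions use a *dictionary* $W$, that is, a compact symmetric set of unit vectors that does not depend on $\mu$.

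*Shift $T_W$:* choose $u\in\arg\max_{w\in W}\langle w,\mu\rangle$. Rotate $\mu$ toward $u$ by the angle $\min\{\alpha,\angle(\mu,u)\}$.

*Semi-supervised learning algorithm $\mathcal A_W$:* compute
$$\hat w=\frac1n\sum_{i}y_ix_i,\qquad \tilde w=\frac1{\tilde n}\sum_i\operatorname{sgn}(\langle\hat w,\tilde x_i\rangle)\,\tilde x_i,\qquad \hat u\in\arg\max_{w\in W}\langle w,\tilde w\rangle,$$
and output $f_{\hat u}$. This is pseudo-labeling followed by a projection onto $W$.

**Theorem 1 (Constant sample complexity).** Consider the sub-gaussian model and fix $\varepsilon\in(0,1)$. Let $k=\lceil40\sigma^2/(1-\varepsilon)^2\rceil$. Split the coordinates into $\lceil d/k\rceil$ patches of size at most $k$, and let $W$ consist of the unit vectors supported on a single patch. There is $C=C(\varepsilon,\sigma_0)$ such that, for large $d$ and every $\mu$ with $\|\mu\|=\sqrt d$, if
$$n\ge C,\qquad C/\sin^2\alpha\le\tilde n\le\sqrt d,$$
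then $(T_W,\mathcal A_W)$ achieves $\beta^{\varepsilon,\infty}_\mu\le1\%$ with probability at least $0.99$.

The learner keeps the patch on which $\tilde w$ has the largest norm. It needs to know neither $\alpha$ nor which patch was amplified.

**The exact value of the best shift.** Define
$$\Psi(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m),\qquad \kappa(\varepsilon)=\sup_{0<m\le1}\frac{(m-\varepsilon)_+^2}{2\Psi(m)}.$$
Taking $m=1$, and using $2\Psi(m)\ge m^2$, gives $(1-\varepsilon)^2/(2\log2)\le\kappa(\varepsilon)\le(1-\varepsilon)^2$.

**Theorem 2 (Exact minimax robust error).** Fix $\varepsilon\in(0,1)$. Suppose that $n\to\infty$ arbitrarily slowly, $N=o(\sqrt d/\log d)$, and $\tau\to\tau_0\in[0,\infty)$. Then
$$\inf_{T,\mathcal A}\ \sup_{\|\mu\|=\sqrt d}\ \mathbb E\,\beta_\mu^{\varepsilon,\infty}(\hat f)\ \longrightarrow\ \bar\Phi\big(\tau_0\sqrt{\kappa(\varepsilon)}\big).$$
The infimum is over all $\alpha$-shifts $T$ and all algorithms $\mathcal A$, whose output $\hat f$ may be any classifier.

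Thus robust error $\bar\Phi(r)$ becomes attainable at the threshold
$$\tilde n=\frac{r^2\sigma_0^4}{\kappa(\varepsilon)\sin^2\alpha}.$$
For example, take $\sigma_0=1$, $\varepsilon=1/4$ and $\sin(\alpha/2)=1/4$. Then $\sin^2\alpha=15/64$, and $m=0.9$ gives $\kappa\ge0.427$. So **55 unlabeled shifted samples** bring the limiting robust error below 1%. The case $\alpha=0$ shows that $o(\sqrt d/\log d)$ labeled samples from the original domain leave it at 50%.

The theorem also locates the smallest useful shift. Nontrivial robust accuracy is possible with some $N=o(\sqrt d/\log d)$ if and only if $\alpha\gg d^{-1/4}\sqrt{\log d}$.

**Remark 2.** The proof explains the gain. Specifying a classifier with robust error $\bar\Phi(r)$ takes only about $r^2\sigma^2/(2\kappa(\varepsilon))\asymp\sqrt d$ nats. A single sample already carries information of that order. The original domain spreads this information over all coordinates, so that an attack overwhelms what is known about each one. A favorable shift concentrates it on about $\sqrt d$ coordinates.

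**Exaggerating salient features is optimal under a Gaussian prior.** Take $W=\Sigma_k$. The shift then enlarges the $k$ coordinates of $\mu$ that are largest in magnitude, and the learner keeps the signs of the $k$ largest coordinates of $\tilde w$. Define
$$L=\sqrt{2\log\frac d{(\tau\sigma)^2}},\qquad R=(\tau\sigma)^{2/p}L^{1-2/p}.$$

**Theorem 3 (Exact Bayes robust error).** Fix $p\in(2,\infty]$ and let $\mu\sim\mathcal N(0,I_d)$. Suppose that $n\to\infty$, $N=o(\sqrt d)$, $\tau\to\tau_0>0$, $\varepsilon/R\to\theta\in[0,\infty)$, and
$$\varepsilon\gg d^{1/p}\big(\sqrt{N\log d}+\log^4d\big)/\sigma. \tag{2}$$
If $\tau_0<\infty$, then
$$\inf_{T,\mathcal A}\ \mathbb E\,\beta_\mu^{\varepsilon,p}(\hat f)\ \longrightarrow\ \bar\Phi\big(\tau_0(1-\theta)_+\big).$$
If $\tau_0=\infty$ and $p<\infty$, the limit is $0$ for $\theta<1$ and $1/2$ for $\theta>1$. Whenever the limit is below $1/2$, it is approached by $(T_W,\mathcal A_W)$ with $W=\Sigma_k$.

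Up to logarithms, (2) says that $N$ same-domain samples are too few for radius $\varepsilon$.

**Remark 3.** For $p=\infty$ and fixed $\varepsilon>0$, the limit is $\bar\Phi(\tau_0)$ and does not depend on $\varepsilon$. By Theorem 4 below, this is the formula for the optimal *standard* error with $\tilde n\sin^2\alpha$ labeled samples.

For any $p>2$, take $\varepsilon=d^{1/(2p)}$ and fixed $\alpha>0$. Then $\theta=0$, so constantly many shifted samples and a slowly growing $n$ give 1% error. Since $\varepsilon d^{-1/p}\mathbb B_\infty\subset\varepsilon\mathbb B_p$, bound (1) shows that the original domain requires $\Omega(d^{1/2-1/p}/\log d)$ samples.

**Shifts barely help when $p\le2$.**

**Theorem 4.** Let $\mu\sim\mathcal N(0,I_d)$, $1\le p\le2$, $\varepsilon\ge0$ and $N=o(\sqrt d)$. Fix $r,\eta>0$ and put $\bar\varepsilon=\varepsilon d^{1/2-1/p}$.

(a) If $\bar\varepsilon+r\sigma\ge(1+\eta)\sqrt{Nd}/\sigma$, then $\mathbb P(\beta_\mu^{\varepsilon,p}(\hat f)\le\bar\Phi(r))\to0$ for every shift and every algorithm.

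(b) If $\bar\varepsilon+r\sigma\le(1-\eta)\sqrt{Nd}/\sigma$, then $\lceil\pi N/2\rceil$ labeled same-domain samples achieve robust error at most $\bar\Phi(r)$ with probability tending to one. If $p=2$ or $\varepsilon=0$, then $N$ such samples suffice.

**Plain pseudo-labeling misses the gain.** The projection onto $W$ cannot be omitted.

**Proposition 1.** Fix $\varepsilon,\eta>0$ and let $\|\mu\|=\sqrt d$. For every shift and every $n$, if $\tilde n\le(1-\eta)\frac2\pi\varepsilon^2\sigma^2$, then $\beta^{\varepsilon,\infty}_\mu(f_{\tilde w})>1/2$ with probability tending to one.

## 4 Further Discussions

In this model, the dimension-dependent gap between robust and standard sample complexity can be removed by changing the training domain slightly. Theorems 2 and 3 give the exact limit of this effect.

These are best-case results. Our shifts act on the noiseless signal, so they cannot be produced by post-processing target samples, and we make no empirical claim about scraped data. The lower bounds apply to every way of selecting or generating an auxiliary domain within Definition 2.

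The dictionary that attains the constant in Theorem 2 has size $e^{O(\sqrt d)}$, whereas the algorithms of Theorems 1 and 3 are efficient. We leave open an efficient construction with the same minimax constant. We also leave open the exact minimax error when $N\asymp\sqrt d/\log d$, where same-domain information begins to matter.

## References

- Bhagoji, A. N., Cullina, D., and Mittal, P. (2019). Lower bounds on adversarial robustness from optimal transport. *NeurIPS*.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Carmon, Y., Raghunathan, A., Schmidt, L., Liang, P., and Duchi, J. (2019). Unlabeled data improves adversarial robustness. *NeurIPS*.
- Chakraborty, A. and Nandy, S. (2026). Transfer learning in high-dimensional clustering: minimax thresholds and applications in single-cell data. arXiv:2607.25031.
- Cohen, J., Rosenfeld, E., and Kolter, Z. (2019). Certified adversarial robustness via randomized smoothing. *ICML*.
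- Dan, C., Wei, Y., and Ravikumar, P. (2020). Sharp statistical guarantees for adversarially robust Gaussian classification. *ICML*.
- Deng, Z., Zhang, L., Ghorbani, A., and Zou, J. (2021). Improving adversarial robustness via unlabeled out-of-domain data. *AISTATS*.
- Goldman, S. and Kearns, M. (1995). On the complexity of teaching. *J. Comput. Syst. Sci.*
- González, C. and Abu-Mostafa, Y. (2015). Mismatched training and test distributions can outperform matched ones. *Neural Computation*.
- Ilyas, A. et al. (2019). Adversarial examples are not bugs, they are features. *NeurIPS*.
- Ma, C. and Ying, L. (2020). Achieving adversarial robustness requires an active teacher. arXiv:2012.07233.
- Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.*
- Medvedev, M., Lyu, K., Li, Z., and Srebro, N. (2025). Shift is good: mismatched data mixing improves test performance. arXiv:2510.25108.
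- Polyanskiy, Y., Poor, H. V., and Verdú, S. (2011). Minimum energy to send $k$ bits through the Gaussian channel with and without feedback. *IEEE Trans. Inf. Theory*.
- Saberi, A. H. et al. (2024). Out-of-domain unlabeled data improves generalization. *ICLR*.
- Salman, H. et al. (2019). Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*.
- Schmidt, L., Santurkar, S., Tsipras, D., Talwar, K., and Mądry, A. (2018). Adversarially robust generalization requires more data. *NeurIPS*.
- Sehwag, V. et al. (2022). Robust learning meets generative models: can proxy distributions improve adversarial robustness? *ICLR*.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*
- Uesato, J. et al. (2019). Are labels required for improving adversarial robustness? *NeurIPS*.
- Verdú, S. (1990). On channel capacity per unit cost. *IEEE Trans. Inf. Theory*.

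# Appendix

## A Omitted Proofs

### A.1 Notation

"With high probability" (w.h.p.) means with probability tending to one. Classifiers and algorithms are Borel, and probability measures are completed. We use two standard facts about a standard Gaussian vector $z$.

**(F1) Neyman–Pearson.** For measurable $\psi$ with values in $[0,1]$,
$$\mathbb E\psi(v+z)\le\Phi\big(\Phi^{-1}(\mathbb E\psi(v'+z))+\|v-v'\|\big).$$
For $t\ge0$, the map $x\mapsto\Phi(\Phi^{-1}(x)+t)$ is increasing and concave, since its derivative is $e^{-t\Phi^{-1}(x)-t^2/2}$.

**(F2) Poincaré inequality and isoperimetry** (Boucheron et al., 2013). A 1-Lipschitz function of $z$ has variance at most one. If $\mathbb P(z\in S)\ge1/2$, then $\mathbb P(\operatorname{dist}(z,S)\ge t)\le\bar\Phi(t)$ for $t>0$.

### A.2 A lemma for the upper bounds

Let $\xi_i$ be the noise in $\tilde x_i$, and put $\gamma_i=\operatorname{sgn}\langle\hat w,\tilde\mu+\xi_i\rangle$. Then
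$$\tilde w=\bar\gamma\tilde\mu+\Xi,\qquad \bar\gamma=\frac1{\tilde n}\sum_i\gamma_i,\qquad \Xi=\frac1{\tilde n}\sum_i\gamma_i\xi_i.$$

**Lemma 1.** Suppose $\|\mu\|^2\ge d/2$.

(a) For every $\alpha$-shift, $\mathbb E(1-\bar\gamma)\le32(\sigma^2/d+\sigma_0^4/n)$.

(b) For $(T_W,\mathcal A_W)$, put $\Delta=1-\langle\hat u,u\rangle$. If $\bar\gamma\ge0$, then $\bar\gamma\|\mu\|\sin\alpha\cdot\Delta\le\langle\hat u-u,\Xi\rangle$.

(c) In the Gaussian model, $\Xi=\sigma g/\sqrt{\tilde n}+\Xi'$, where $g\sim\mathcal N(0,I_d)$ conditionally on $\mu$, and $\mathbb E\|\Xi'\|\le2\sigma$.

*Proof.* (a) The noise is centered with covariance at most $\sigma^2I_d$. Hence $\langle\hat w,\tilde\mu+\xi_i\rangle$ has mean $\langle\mu,\tilde\mu\rangle\ge\|\mu\|^2/2$ and variance at most $2\sigma^2\|\mu\|^2+d\sigma^4/n$. Chebyshev's inequality gives $\mathbb P(\gamma_i\ne1)\le16(\sigma^2/d+\sigma_0^4/n)$.

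(b) Let $\omega=\angle(\mu,u)\le\pi/2$. Then $\tilde\mu=A\mu+Bu$, where
$$(A,B)=\Big(\frac{\sin(\omega-\alpha)}{\sin\omega},\frac{\|\mu\|\sin\alpha}{\sin\omega}\Big)\ \text{ if }\omega>\alpha,\qquad (A,B)=(0,\|\mu\|)\ \text{ otherwise}.$$
In both cases $A\ge0$ and $B\ge\|\mu\|\sin\alpha$. By the choice of $\hat u$,
$$0\le\langle\hat u-u,\tilde w\rangle=\bar\gamma A\langle\hat u-u,\mu\rangle-\bar\gamma B\Delta+\langle\hat u-u,\Xi\rangle.$$
The first term on the right is nonpositive by the choice of $u$.

(c) Condition on $\mu$ and $\hat w$. With $e=\hat w/\|\hat w\|$, write $\xi_i=\sigma(t_ie+z_i^\perp)$, where $z_i^\perp\perp e$. The sign $\gamma_i$ depends only on $t_i$. Therefore $g=\tilde n^{-1/2}\sum_i(t_ie+\gamma_iz_i^\perp)$ is standard Gaussian. The remainder is $\Xi'=\sigma e\,\tilde n^{-1}\sum_i(\gamma_i-1)t_i$. ∎

Suppose that $n\to\infty$, $\tilde n=o(\sigma^2)$ and $\|\mu\|=(1+o_{\mathbb P}(1))\sqrt d$. Multiplying (b) by $\sqrt{\tilde n}/\sigma$ and using (a) and (c), we obtain in the Gaussian model
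$$(1-o_{\mathbb P}(1))\,\tau\sigma\Delta\le\langle\hat u-u,g\rangle+o_{\mathbb P}(\sigma). \tag{3}$$
This holds uniformly over $\|\mu\|=\sqrt d$.

### A.3 Proof of Theorem 1

Fix a unit vector $w$ and condition on $\hat w$. The variables $\langle w,\gamma_i\xi_i\rangle$ are i.i.d. and bounded in magnitude by $|\langle w,\xi_i\rangle|$. Their mean is therefore at most $\sigma$ in magnitude, and their sub-gaussian norm is $O(\sigma)$. For a universal $C_0$,
$$\mathbb P\big(|\langle w,\Xi\rangle|>\sigma+C_0\sigma\sqrt{k/\tilde n}\big)\le2e^{-3k}.$$
The unit sphere of each patch has a $1/2$-net with at most $5^k$ points. A union bound and $\tilde n\le\sqrt d$ give, w.h.p.,
$$\sup_{w\in W}|\langle w,\Xi\rangle|\le2\sigma+2C_0\sigma\sqrt{k/\tilde n}\le C_1\sqrt{d/\tilde n},\qquad C_1=C_1(\varepsilon,\sigma_0).$$

For large $C$ and $d$, Lemma 1(a) gives $\bar\gamma\ge1/2$ with probability at least $0.995$. Lemma 1(b) then yields
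$$\Delta\le\frac{4C_1}{\sqrt{\tilde n}\sin\alpha}\le\frac{1-\varepsilon}4.$$
Since $\langle\hat u,u\rangle>0$, the two vectors are supported on the same patch $J$. By construction, $u=\mu_J/\|\mu_J\|$ and $\|\mu_J\|^2\ge d/\lceil d/k\rceil=(1-o(1))k$. The margin of $\hat u$ is thus at least
$$(1-\Delta)\|\mu_J\|-\varepsilon\sqrt k\ge\tfrac12(1-\varepsilon)\sqrt k.$$
Its robust error is at most $\exp(-(1-\varepsilon)^2k/(8\sigma^2))\le e^{-5}<0.01$. ∎

### A.4 Three lemmas for the lower bounds

Put $s=\sigma/\log d$ and $\varepsilon'=\varepsilon-d^{1/p}\log^4d/\sigma$. In Theorems 2 and 3, $\varepsilon'=(1-o(1))\varepsilon$. Given a probability measure $Q$, draw $\mu\sim Q$ and an independent $z\sim\mathcal N(0,I_d)$. Define
$$v=\mu+sz,\qquad a_j=\mathbb E[\mu_j\mid v_{<j}],\qquad\text{where } v_{<j}=(v_1,\dots,v_{j-1}). \tag{4}$$

**Lemma 2 (Robustness forces large conditional means).** Fix $r>0$ and assume $\varepsilon'\ge0$. Suppose that $Q$ is supported on $[-\log d,\log d]^d$, and that a single classifier $f$ satisfies $\beta_\mu^{\varepsilon,p}(f)\le\bar\Phi(r)$ for $Q$-almost every $\mu$. Then w.h.p.
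$$\operatorname{dist}(a,\varepsilon'\mathbb B_p)\ge(r-o(1))\sigma,$$
uniformly in $Q$ and $f$.

*Proof.* **Step 1: smoothing the classifier.** Let $\sigma_1^2=\sigma^2-s^2$, let $z'$ be a fresh standard Gaussian vector, and define
$$\psi(x)=\tfrac12\big(1\{f(x)=1\}+1\{f(-x)=-1\}\big),$$
$$F(x)=\sigma_1\Phi^{-1}\big(\mathbb E\psi(x+\sigma_1z')\big),\qquad F_\varepsilon(x)=\min_{b\in\varepsilon\mathbb B_p}F(x-b).$$
Since $\psi(x)+\psi(-x)=1$, the function $F$ is finite and odd. By (F1), both $F$ and $F_\varepsilon$ are 1-Lipschitz.

A test point can be generated as $y(v+\sigma_1z')$. Given $v$, the adversary may add $-yb$ for any $b\in\varepsilon\mathbb B_p$. Consequently,
$$\Phi(r)\le1-\beta_\mu^{\varepsilon,p}(f)\le\mathbb E\big[\Phi(F_\varepsilon(v)/\sigma_1)\mid\mu\big].$$
By (F2), $\operatorname{Var}(F_\varepsilon(v)\mid\mu)\le s^2$. The right side is therefore at most $\Phi(\mathbb E[F_\varepsilon(v)\mid\mu]/\sigma_1)+s/\sigma_1$. As $s=o(\sigma)$, the conditional mean of $F_\varepsilon(v)$ is at least $(r-o(1))\sigma$. Chebyshev's inequality gives
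$$F_\varepsilon(v)\ge(r-o(1))\sigma\quad\text{w.h.p.} \tag{5}$$

**Step 2: coupling $v$ to pure noise.** Let $H_j$ be the conditional distribution function of $v_j$ given $v_{<j}$. It is continuous, so the variables $\zeta_j=\Phi^{-1}(H_j(v_j))$ are i.i.d. standard normal. We claim that w.h.p.
$$\|v-s\zeta-a\|_\infty\le\log^4d/\sigma. \tag{6}$$

Work on the event $\|z\|_\infty\le2\sqrt{\log d}$. Put $t=(v_j-a_j)/s$ and $\delta=2\log d/s$. Let $U$ have the conditional law of $(\mu_j-a_j)/s$ given $v_{<j}$. Then $\mathbb EU=0$, $|U|\le\delta$, and
$$\Phi(\zeta_j)=\mathbb E_U\Phi(t-U),$$
where $t$ is held fixed.

For large $d$, every $t'\in[t-\delta,t+\delta]$ satisfies $|t'|\le3\sqrt{\log d}$ and $\varphi(t')/\varphi(t)\in[1/2,2]$. Taylor's formula gives
$$|\Phi(\zeta_j)-\Phi(t)|\le3\delta^2\sqrt{\log d}\,\varphi(t).$$
On that interval $\Phi'\ge\varphi(t)/2$, and $6\delta^2\sqrt{\log d}\le\delta$. Hence $|\zeta_j-t|\le6\delta^2\sqrt{\log d}$. Multiplying by $s$ gives the bound $24\log^{7/2}d/\sigma$, which proves (6).

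**Step 3: conclusion.** Since $F$ is odd, $F(s\zeta)$ has mean zero. Its variance is at most $s^2$, so $F(s\zeta)=o_{\mathbb P}(\sigma)$. The Lipschitz property gives
$$F_\varepsilon(v)\le F(s\zeta)+\operatorname{dist}(v-s\zeta,\varepsilon\mathbb B_p).$$
By (6), $\|v-s\zeta-a\|_p\le\varepsilon-\varepsilon'$. The last distance is therefore at most $\operatorname{dist}(a,\varepsilon'\mathbb B_p)$. Combining this with (5) proves the lemma. ∎

**Lemma 3 (Entropy cost).** Let $\Pi'=\bigotimes_j\Pi'_j$ be a product measure and $Q=\Pi'(\cdot\mid G)$ for a bounded set $G$ of positive measure. Put $\Psi_j(x)=\sup_t\{tx-\log\int e^{tu}\,\Pi'_j(du)\}$. Then the vector $a$ in (4) satisfies
$$\sum_j\mathbb E\Psi_j(a_j)\le\log\frac1{\Pi'(G)}.$$

*Proof.* Let $Q_j$ be the conditional law of $\mu_j$ given $\mu_{<j}$, and let $c_j$ be its mean. The variational formula for relative entropy gives $\Psi_j(c_j)\le\mathrm{KL}(Q_j\|\Pi'_j)$. By the chain rule, the expectations of these divergences sum to $\mathrm{KL}(Q\|\Pi')=\log(1/\Pi'(G))$.

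Given $\mu_{<j}$, the vector $v_{<j}$ is independent of $\mu_j$. Thus $a_j=\mathbb E[c_j\mid v_{<j}]$, and Jensen's inequality finishes the proof. ∎

The next lemma removes the shift from the problem. Assume $N=o(\sqrt d)$, and let the prior $\Pi$ be either uniform on $\{\pm1\}^d$ or $\mathcal N(0,I_d)$. Let $\mathcal T$ be a set with $\Pi(\mathcal T)\to1$ on which
$$\|\mu\|_\infty\le2\sqrt{\log d},\qquad\|\mu\|\le\sqrt d+\log d. \tag{7}$$
Define
$$\rho^2=\frac{n+\tilde n\cos^2\alpha}{\sigma^2}=o(1),\qquad\lambda=4\rho\sqrt{\log d},\qquad\mathcal H=\lambda\mathbb B_\infty+2\rho\tau\sigma\,\mathbb B_2,$$
$$\Pi_h(d\mu)\propto e^{\langle h,\mu\rangle-\rho^2\|\mu\|^2/2}\,\Pi(d\mu),\qquad G_f=\{\mu\in\mathcal T:\beta^{\varepsilon,p}_\mu(f)\le\bar\Phi(r)\}.$$

**Lemma 4 (Change of domain).** Fix $\eta>0$. Suppose that $D\to\infty$, $D\ge(1+\eta)\tau\sigma$, and $\Pi_h(G_f)\le e^{-D^2/2}$ for all classifiers $f$ and all $h\in\mathcal H$. Then, for $\mu\sim\Pi$,
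$$\mathbb P\big(\beta^{\varepsilon,p}_\mu(\hat f)\le\bar\Phi(r)\big)\to0$$
uniformly over $\alpha$-shifts and algorithms.

*Proof.* Reveal the hidden labels $y_i'$. Condition on all labels and on the internal randomness of the algorithm. The data are then the Gaussian vectors $y_ix_i$ and $y_i'\tilde x_i$. Let $\mathbb P_0$ be the joint law of $\mu$ and the data when $\tilde\mu$ is replaced by $\mu\cos\alpha$. Under $\mathbb P_0$ the posterior of $\mu$ is $\Pi_h$, where
$$h=\sigma^{-2}\Big(\sum_iy_ix_i+\cos\alpha\sum_iy_i'\tilde x_i\Big).$$
Hence the event $\mathcal E=\{h\in\mathcal H,\ \mu\in G_{\hat f}\}$ satisfies $\mathbb P_0(\mathcal E)\le e^{-D^2/2}$.

Every $\alpha$-shift obeys
$$\|\tilde\mu-\mu\cos\alpha\|\le\|\mu\|\sin\alpha. \tag{8}$$
For $\mu\in\mathcal T$, the mean vectors of the full data under the two laws are therefore at distance at most $(1+o(1))\tau\sigma^2$. The noise level is $\sigma$. Apply (F1) conditionally on $\mu$ and average using concavity:
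$$\mathbb P(\mathcal E)\le\Phi\big(\Phi^{-1}(e^{-D^2/2})+(1+o(1))\tau\sigma\big).$$
This tends to zero because $\Phi^{-1}(e^{-D^2/2})=-(1-o(1))D$.

It remains to show that $h\in\mathcal H$ w.h.p. under the true law. There,
$$h=\rho^2\mu+\rho g+\sigma^{-2}\tilde n\cos\alpha\,(\tilde\mu-\mu\cos\alpha),\qquad g\sim\mathcal N(0,I_d).$$
The sum of the first two terms lies in $\lambda\mathbb B_\infty$ w.h.p. By (7) and (8), the last term has norm at most $2\rho\tau\sigma$ when $\mu\in\mathcal T$. ∎

### A.5 Proof of Theorem 2

**Lower bound.** Let $\Pi$ be uniform on $\mathcal T=\{\pm1\}^d$, and fix $r>\tau_0\sqrt{\kappa(\varepsilon)}$. Take $h\in\mathcal H$ and $f$ with $\Pi_h(G_f)>0$. Applying Lemma 2 to $Q=\Pi_h(\cdot\mid G_f)$ gives
$$\mathbb E\sum_j(|a_j|-\varepsilon')_+^2\ge(r^2-o(1))\sigma^2. \tag{9}$$

For the product measure $\Pi_h$ and $|x|\le1$,
$$\Psi_j(x)=\Psi(x)-h_jx+\log\cosh h_j\ge\Psi(x)-|h_j|.$$
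Since $N=o(\sqrt d/\log d)$, we have $\lambda\to0$. At most $4\rho\tau^2\sigma^2=o(\sigma^2)$ indices satisfy $|h_j|>\lambda+\sqrt\rho$, and each contributes at most one to (9).

For any other index, $|x|\ge\varepsilon'$ implies $\Psi(x)\ge\varepsilon'^2/2$, and hence $\Psi_j(x)\ge(1-o(1))\Psi(x)$. Also $\Psi_j\ge0$ everywhere. The function $\kappa$ is finite and convex on $(0,1)$, so it is continuous there. Thus
$$(|x|-\varepsilon')_+^2\le(2\kappa(\varepsilon)+o(1))\,\Psi_j(x)\qquad\text{for all }|x|\le1.$$
Together with (9) and Lemma 3, this gives, uniformly in $h$ and $f$,
$$\log\frac1{\Pi_h(G_f)}\ge(1-o(1))\frac{r^2\sigma^2}{2\kappa(\varepsilon)}.$$
Lemma 4 applies with $D=\tau_1\sigma$, for any $\tau_1\in(\tau_0,r/\sqrt{\kappa(\varepsilon)})$. The expected robust error under $\Pi$ is therefore at least $\bar\Phi(r)-o(1)$. Let $r\downarrow\tau_0\sqrt{\kappa(\varepsilon)}$.

**Upper bound.** We need one dictionary that works for all means without a dominant coordinate. Let
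$$\Theta=\{\mu:\|\mu\|=\sqrt d,\ \|\mu\|_\infty\le2d^{1/3}\}.$$

**Lemma 5 (Covering).** Fix $0<\eta<m<1$ and let $k\asymp\sqrt d$. For large $d$, there is a symmetric $W\subset\Sigma_k$ such that:

1. $\log|W|\le k(\Psi(m)+\eta)$;
2. $\langle w,w'\rangle\le\eta$ for distinct $w,w'\in W$;
3. $\max_{w\in W}\langle w,\mu\rangle\ge(m-\eta)\sqrt k$ for every $\mu\in\Theta$.

*Proof.* We first show that a uniformly random $w\in\Sigma_k$ satisfies, for all $\mu\in\Theta$,
$$\mathbb P\big(\langle w,\mu\rangle\ge(m-\eta/2)\sqrt k\big)\ge e^{-k(\Psi(m)+\eta/2)}. \tag{10}$$
Write $\sqrt k\langle w,\mu\rangle=\sum_{i\le k}S_i\mu_{J_i}$, with distinct random indices $J_i$ and independent random signs $S_i$. Let $M=M(\eta)$ be a large constant.

*Case 1: for some $t\ge M$, at least $dt^{-9/4}$ coordinates satisfy $|\mu_j|\ge t$.* Then $t\le2d^{1/3}$, so $\ell=\lceil k/t\rceil$ satisfies $\ell\le2k/t\le\frac12dt^{-9/4}$ for large $d$. With probability at least $(t^{-9/4}/4)^\ell$, the first $\ell$ draws hit these coordinates with matching signs, contributing at least $k$. The remaining sum is conditionally symmetric, so it is nonnegative with probability at least $1/2$. The negative logarithm of the joint probability is at most
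$$\frac{2k}t\log(4t^{9/4})+\log2\le\frac{\eta k}2$$
when $M$ and $d$ are large.

*Case 2: no such $t$ exists.* Integrating the tail bound gives $d^{-1}\sum_j\mu_j^21\{|\mu_j|\ge M\}\le9M^{-1/4}$. Let $\mu'_j=\mu_j1\{|\mu_j|<M\}$ and $\varsigma=\|\mu'\|/\sqrt d$. For large $M$, we have $\varsigma\ge1-\eta/4$.

For now, draw the indices with replacement. The variables $X_i=S_i\mu'_{J_i}/\varsigma$ are i.i.d., symmetric, of variance one, and bounded by $2M$. Since $x\mapsto\cosh(t\sqrt x)$ is convex,
$$\Lambda(t):=\log\mathbb Ee^{tX_1}\ge\log\cosh t\ge t-\log2.$$
It follows that $tm-\Lambda(t)$ attains its maximum at some $t_*\in(0,\log2/(1-m)]$. At this point $\Lambda'(t_*)=m$, and the maximum is at most $\sup_t(tm-\log\cosh t)=\Psi(m)$.

Tilt each draw by the density $e^{t_*X_i-\Lambda(t_*)}$, which is bounded by a constant $C$. Under the tilted law, the indices are distinct with probability at least $(1-Ck/d)^k\ge c>0$, because $k^2=O(d)$. Chebyshev's inequality also gives $|\sum_iX_i-mk|\le k^{2/3}$ w.h.p. Undoing the tilt, these two events hold together with probability at least
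$$\tfrac c2\exp\big(-k\Psi(m)-t_*k^{2/3}\big).$$
Neither event involves the signs attached to coordinates with $|\mu_j|\ge M$. Their contribution is thus nonnegative with conditional probability at least $1/2$. In that case $\sum_iS_i\mu_{J_i}\ge\varsigma(mk-k^{2/3})\ge(m-\eta/2)k$. Conditioning on distinct indices can only increase the probability of this event. This proves (10).

Now draw $K=\lfloor\frac12e^{k(\Psi(m)+\eta)}\rfloor$ independent uniform elements of $\Sigma_k$, and let $W$ consist of them and their negatives. Property 1 holds. Two supports share at least $\eta k$ indices with probability at most $2^k(k/d)^{\eta k}=o(K^{-2})$, so property 2 holds w.h.p.

The set $\Theta$ contains a 1-net of itself with at most $(3\sqrt d)^d$ points. By (10), a given net point has no inner product reaching $(m-\eta/2)\sqrt k$ with probability at most $\exp(-e^{\eta k/2}/4)$. A union bound and $1\le\eta\sqrt k/2$ give property 3 w.h.p. ∎

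If $\tau_0=0$, a constant classifier attains error $1/2$. Otherwise, fix $m\in(\varepsilon,1)$ and a small $\eta>0$. Take $W$ from Lemma 5 with
$$k=\Big\lfloor\frac{(1-2\eta)^2\tau^2\sigma^2}{2(\Psi(m)+\eta)}\Big\rfloor,$$
and use the shift $T_W$. If $|\hat w_j|\ge d^{1/3}$ for some $j$, the learner outputs $\operatorname{sgn}(\hat w_jx_j)$. Otherwise it runs $\mathcal A_W$.

W.h.p., $\|\hat w-\mu\|_\infty\le d^{1/3}/2$. On this event the first branch, if taken, has margin at least $d^{1/3}/2-1\gg\sigma$. It is always taken when $\mu\notin\Theta$.

For $\mu\in\Theta$, a Gaussian union bound gives
$$\langle\hat u-u,g\rangle\le\sqrt{2\log|W|}+O_{\mathbb P}(1)\le(1-2\eta)\tau\sigma+O_{\mathbb P}(1).$$
If $\hat u\ne u$, then $\Delta\ge1-\eta$, which contradicts (3) w.h.p. Hence $\hat u=u$ w.h.p., uniformly in $\mu$, and its margin is at least
$$(m-\eta-\varepsilon)\sqrt k=(1-o(1))\,\tau_0\sigma\,\frac{(1-2\eta)(m-\eta-\varepsilon)}{\sqrt{2(\Psi(m)+\eta)}}.$$
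Let $\eta\downarrow0$ and take the supremum over $m$. ∎

### A.6 Proof of Theorem 3

Since $N=o(\sqrt d)$, we have $L\to\infty$. Moreover $d\varphi(L)=(\tau\sigma)^2/\sqrt{2\pi}$. Using $\varphi(L+t)\le\varphi(L)e^{-Lt}$, a standard Gaussian vector $g$ satisfies, for each fixed $q\ge1$,
$$\mathbb E\sum_j(|g_j|-L)_+^q=O\big((\tau\sigma)^2/L^{q+1}\big). \tag{11}$$

**Lower bound.** If $\tau_0<\infty$, set $q=2$ and fix $r>\tau_0(1-\theta)_+$. If $\tau_0=\infty$, only $\theta>1$ needs a proof; set $q=p$ and fix any $r>0$. Let $\mathcal T$ be defined by (7) together with
$$\sum_j(|\mu_j|-L)_+^q\le(\tau\sigma)^2/L.$$
By (11) and Markov's inequality, $\Pi(\mathcal T)\to1$.

Let $\eta>0$ be small and put $D=(1+\eta)\tau\sigma$. By Lemma 4, it suffices to rule out $\Pi_h(G_f)>e^{-D^2/2}$ for large $d$, where $h\in\mathcal H$. Suppose this inequality holds, and define $a$ from $Q=\Pi_h(\cdot\mid G_f)$.

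The measure $\Pi_h$ is Gaussian with mean $\bar\mu=h/(1+\rho^2)\in\mathcal H$ and covariance $I_d/(1+\rho^2)$. So $\Psi_j(x)\ge(x-\bar\mu_j)^2/2$, and Lemma 3 gives
$$\mathbb E\|a-\bar\mu\|^2\le D^2. \tag{12}$$

Split $a=a^{(0)}+a^{(1)}+a^{(2)}$ into vectors with the same signs as $a$, where
$$|a_j^{(0)}|=\min\{|a_j|,\lambda\},\qquad|a_j^{(1)}|=\min\{(|a_j|-\lambda)_+,L\},\qquad|a^{(2)}_j|=(|a_j|-\lambda-L)_+.$$
We bound the three parts separately.

- By (2), $\|a^{(0)}\|_p\le\lambda d^{1/p}=o(\varepsilon)$.
- We have $\|a^{(1)}\|\le\operatorname{dist}(a,\lambda\mathbb B_\infty)\le\|a-\bar\mu\|+2\rho\tau\sigma$. By (12) and Markov's inequality, $\|a^{(1)}\|\le(1+2\eta)\tau\sigma$ with probability bounded away from zero. On this event, $\|a^{(1)}\|_p\le\|a^{(1)}\|^{2/p}L^{1-2/p}\le(1+2\eta)R$.
- By Jensen's inequality, $\mathbb E\|a^{(2)}\|_q^q\le\mathbb E_Q\sum_j(|\mu_j|-L)_+^q\le(\tau\sigma)^2/L$. Hence $\|a^{(2)}\|_q=o_{\mathbb P}((\tau\sigma)^{2/q})$.

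These bounds and the conclusion of Lemma 2 hold simultaneously with positive probability.

Suppose $\tau_0<\infty$, and put $c_\theta=\min\{1,\theta/(1+3\eta)\}$. For large $d$, the vector $a^{(0)}+c_\theta a^{(1)}$ lies in $\varepsilon'\mathbb B_p$. Therefore
$$\operatorname{dist}(a,\varepsilon'\mathbb B_p)\le(1-c_\theta)(1+2\eta)\tau\sigma+o(\sigma).$$
For small $\eta$, this contradicts Lemma 2.

Suppose $\tau_0=\infty$, and choose $\eta$ with $1+3\eta<\theta$. Then $\|a\|_p\le(1+2\eta+o(1))R\le\varepsilon'$, which again contradicts Lemma 2.

In both cases the expected error is at least $\bar\Phi(r)-o(1)$. Taking $r$ to the lower end of its range proves the bound.

**Upper bound.** A constant classifier handles $\theta\ge1$. For $\theta<1$, fix $0<\eta<1-\theta$ and take $W=\Sigma_k$ with
$$k=\lfloor(1-\eta)^2(\tau\sigma)^2/L^2\rfloor\to\infty.$$
The number of indices with $|\mu_j|\ge L$ is binomial with mean $2d\bar\Phi(L)\asymp kL\gg k$. Thus $\langle u,\mu\rangle\ge\sqrt kL$ w.h.p. By (11), both $\sum_j(|\mu_j|-L)_+$ and $\sum_j(|g_j|-L)_+$ are $O_{\mathbb P}(k)$.

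Let $J$ be the support of $u$, which is independent of $g$. At most $\Delta k$ nonzero entries of $\hat u$ lie outside $J$. Hence
$$\langle\hat u-u,g\rangle\le2\|g_J\|+\Delta\sqrt kL+k^{-1/2}\sum_j(|g_j|-L)_+\le(1-\eta)\tau\sigma\Delta+o_{\mathbb P}(\tau\sigma).$$
Comparing with (3) gives $\Delta=o_{\mathbb P}(1)$.

Every nonzero entry of $\hat u-u$ has magnitude at least $k^{-1/2}$, so $\|\hat u-u\|_1\le\sqrt k\|\hat u-u\|^2=2\Delta\sqrt k$. It follows that
$$|\langle\hat u-u,\mu\rangle|\le2\Delta\sqrt kL+2k^{-1/2}\sum_j(|\mu_j|-L)_+=o_{\mathbb P}(\sqrt kL).$$
Since $\|\hat u\|_{p'}=k^{1/2-1/p}$, the margin of $\hat u$ is at least
$$\sqrt kL\Big(1-\frac\varepsilon{k^{1/p}L}-o_{\mathbb P}(1)\Big)\ge\tau\sigma\big(1-\eta-\theta-o_{\mathbb P}(1)\big).$$
Letting $\eta\downarrow0$ proves the claim for both finite and infinite $\tau_0$. ∎

### A.7 Proof of Theorem 4

(a) Fix $f$, and define the odd 1-Lipschitz function $F$ as in Lemma 2, now with $\sigma_1=\sigma$. Since $\bar\varepsilon\mathbb B_2\subset\varepsilon\mathbb B_p$, the bound $\beta_\mu^{\varepsilon,p}(f)\le\bar\Phi(r)$ implies $F(\mu-b)\ge r\sigma$ for all $\|b\|\le\bar\varepsilon$. Therefore
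$$\operatorname{dist}(\mu,\{F\le0\})\ge\bar\varepsilon+r\sigma.$$
The set $\{F\le0\}$ has Gaussian measure at least $1/2$. By (F2), the displayed event has prior probability at most $\bar\Phi(\bar\varepsilon+r\sigma)$.

Now change measure as in Lemma 4, taking as reference the law under which all samples are pure noise. Under that law, $\hat f$ is independent of $\mu$. The mean vectors of the data differ by $\sqrt N\|\mu\|$. Restricting to $\|\mu\|\le\sqrt d+\log d$ and applying (F1), the true success probability is at most
$$\bar\Phi\big(\bar\varepsilon+r\sigma-(1+o(1))\sqrt{Nd}/\sigma\big)+o(1)\to0.$$

(b) Given $N'=o(\sigma^2)$ labeled samples, the posterior mean $\bar\mu$ has law $\mathcal N\big(0,\frac{N'}{N'+\sigma^2}I_d\big)$. The residual $\mu-\bar\mu$ is centered, independent of $\bar\mu$, and has covariance at most $I_d$.

The margin of $\operatorname{sgn}(\bar\mu)/\sqrt d$ is thus
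$$\frac{\|\bar\mu\|_1}{\sqrt d}+O_{\mathbb P}(1)-\bar\varepsilon=(1+o_{\mathbb P}(1))\frac{\sqrt{2N'd/\pi}}\sigma-\bar\varepsilon.$$
For $N'=\lceil\pi N/2\rceil$, it exceeds $r\sigma$ w.h.p. If $p=2$ or $\varepsilon=0$, take $N'=N$ and use $\bar\mu/\|\bar\mu\|$, whose margin is $(1+o_{\mathbb P}(1))\sqrt{Nd}/\sigma-\bar\varepsilon$. ∎

### A.8 Proof of Proposition 1

By Lemma 1(c), $\tilde w=\bar\gamma\tilde\mu+\sigma g/\sqrt{\tilde n}+\Xi'$, with $|\bar\gamma|\le1$ and $\|\Xi'\|=O_{\mathbb P}(\sigma)$. Hence $\langle\tilde w,\mu\rangle\le d+o_{\mathbb P}(d)$. Since $\langle\tilde\mu,\operatorname{sgn}g\rangle=O_{\mathbb P}(\sqrt d)$, we also have
$$\varepsilon\|\tilde w\|_1\ge\varepsilon\langle\tilde w,\operatorname{sgn}g\rangle\ge\frac{\varepsilon\sigma\|g\|_1}{\sqrt{\tilde n}}-o_{\mathbb P}(d)\ge\frac d{\sqrt{1-\eta}}-o_{\mathbb P}(d).$$
The margin of $\tilde w/\|\tilde w\|$ is therefore negative w.h.p., and its robust error exceeds $1/2$. ∎
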